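# Supervisor Localization of Timed Discrete-Event Systems: Rare Extra Messages Suffice for Bounded Nonblocking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of timed discrete-event systems under partial observation and communication delay. The localization theorems of Zhang and Cai implement the supremal relatively observable or coobservable behavior, which can be empty although the control problem is solvable. First, for agents that observe the same events, we compute local controllers and preemptors whenever a nonblocking solution exists. Their behavior is maximal and can be made to contain that of Zhang and Cai. Second, we allow arbitrary observation sets and delay channels, for activity-loop-free plants whose clock every agent observes. Suppose that some distributed solution, possibly with infinite memory, keeps a marker state reachable within a given number of ticks. Then an always-terminating algorithm finds a finite-state solution that uses one extra bounded-latency broadcast per agent every $T$ ticks. The period $T$ may be arbitrarily large and the message length is bounded independently of $T$, so the added bit rate is arbitrarily small. With one broadcast per tick, no bound on the time to a marker state is needed and the behavior can be made maximal. Two examples show that the extra messages cannot be omitted, and that without the time bound their rate cannot be made small.

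## I. Introduction

Supervisor localization, due to Cai and Wonham [2], distributes the control action of a supervisor among the components of a plant. Zhang and Cai [1] carried it over to timed discrete-event systems (TDES) [3] with unobservable events and delay channels. Their Theorem 1 localizes the supremal controllable and relatively observable behavior $\mathbf{SUP}$. Their Theorem 2 includes the channels and localizes the supremal controllable and relatively coobservable behavior $\mathbf{NSUP}$ [4]. Both need this behavior to be nonempty and represented by a finite generator. That can fail for solvable problems, and neither theorem guarantees a maximal solution.

In this paper we replace relative (co)observability by solvability. The contributions are the following.

1) *Partial observation.* In the setting of [1, Theorem 1], with no further assumption, we find local controllers and preemptors whenever any solution exists. Their behavior is maximal and can be required to contain $\mathbf{SUP}$ (Theorem 1).

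2) *Communication delay.* For the setting of [1, Theorem 2] we assume that the plant is activity-loop-free and that all agents observe $tick$. The plant's channels may have bounded or unbounded delays. We let the agents broadcast extra messages with a finite, arbitrarily large latency.

- Our main result (Theorem 2) is an algorithm that always halts. It succeeds whenever some solution without extra messages keeps a marker state reachable within a given number $R$ of ticks. It then returns a finite-state solution whose extra messages have bounded length and are as rare as desired. For safety and deadline specifications, the bound $R$ is no restriction.
- With a message at every tick, the ordinary nonblocking problem is decidable, and a maximal finite-state solution is computable when a solution exists (Theorem 3).
- Both costs are unavoidable, already for two agents and channels of delay bound 1. Theorem 2 fails if extra messages are forbidden, and it fails if $R$ is dropped (Theorem 4).

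In the literature on centralized control, Yin and Lafortune [5], [6] compute maximal nonblocking supervisors for untimed plants, including supervisors that contain a given achievable behavior. Theorem 1 is a timed counterpart. Its proof uses their idea of committing to a path to a marker state while enlarging decisions locally, together with the breakpoint construction of [7]. A single timed supervisor behind delay channels is synthesized in [8]. Existence conditions for event forcing under partial observation are given in [9].

For several timed supervisors, [10], [11] characterize when a given language is achievable, and [12] achieves a sublanguage under an additional assumption. General distributed synthesis is undecidable in closely related models [13]–[15]. Adding communication is a known remedy [16], [17], and synthesis is decidable in games where the state recurrently becomes common knowledge [18]. Theorem 3 uses the coordinator introduced in [19] for delayed sharing of observations. Sharing all observations costs a positive number of bits per tick. To our knowledge, Theorem 2 is the first result in which an arbitrarily small rate suffices for a terminating algorithm that misses no solvable instance.

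Section II fixes notation and Section III states the problem. Section IV treats a common observation set, Section V treats communication delay, and Section VI concludes.

## II. Preliminaries

The plant is a finite deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ with $tick\in\Sigma$, closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. In [3] it is built from an activity graph and time bounds on the events. The prohibitible and forcible events form subsets $\Sigma_{hib}$ and $\Sigma_{for}$ of $\Sigma\setminus\{tick\}$.

Write $\tau(s)$ for the number of ticks in a string $s$. The plant is *activity-loop-free* if each of its cycles contains a tick, as is assumed in [3]. Tick-free paths then have length less than $|Q|$.

A language $K\subseteq L_m(\mathbf G)$ is *$L_m(\mathbf G)$-closed* if $\overline K\cap L_m(\mathbf G)=K$. It is *controllable* if, whenever $s\in\overline K$ and $s\sigma\in L(\mathbf G)\setminus\overline K$, either $\sigma\in\Sigma_{hib}$, or $\sigma=tick$ and $s\alpha\in\overline K$ for some $\alpha\in\Sigma_{for}$.

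There are $N$ agents, and each prohibitible or forcible event has one owner in that role. Agent $k$ owns $\Sigma_{hib,k}$ and $\Sigma_{for,k}$, and observes $\Sigma_{o,k}\subseteq\Sigma$ through the natural projection $P_k$.

A channel of [1] cycles through an event $\sigma$, its receipt $\sigma'$ and its acknowledgement $\sigma''$. The last two are neither prohibitible nor forcible and have time bounds $(0,d)$, where $d\le\infty$. The sender observes $\sigma$ and $\sigma''$, and the receiver observes only $\sigma'$. We regard all such channels as part of $\mathbf G$, so they enter only through the plant and the sets $\Sigma_{o,k}$.

Let $E$ be the specification. The languages $K$ marked by $\mathbf{SUP}$ and $\mathbf{NSUP}$ are controllable, $L_m(\mathbf G)$-closed sublanguages of $E$. For every $k$, every $\sigma\in\Sigma_{hib,k}\cup\{tick\}$ and all $s,s'\in\overline K$, they satisfy

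$$P_k s=P_k s',\quad s\sigma\in\overline K,\quad s'\sigma\in L(\mathbf G)\ \Longrightarrow\ s'\sigma\in\overline K. \tag{1}$$

Relative (co)observability demands more: in particular, (1) must hold for all $s'$ in the closure of an ambient language containing $K$. For a common observation set, (1) already follows from timed observability [20].

## III. Formulation of the Localization Problem

A *pattern* of agent $k$ is a set $\gamma_k\subseteq\Sigma_{hib,k}\cup\{tick\}$ of events that it *refuses*. For a tuple $\gamma=(\gamma_1,\dots,\gamma_N)$, let $\mathrm{Per}(q,\gamma)$ be the set of events that are defined at $q$ and refused by no agent.

The tuple is *admissible* at $q$ if, whenever $tick$ is defined at $q$ but refused,

- $\mathrm{Per}(q,\gamma)$ contains a forcible event, and
- every agent $k$ with $\Sigma_{for,k}\cap\mathrm{Per}(q,\gamma)\neq\emptyset$ refuses $tick$.

The first condition expresses controllability. The second is the requirement that [1] places on local preemptors.

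**Definition 1.** A *protocol* assigns to each agent $k$ and each $s\in L(\mathbf G)$ a *view* $v_k(s)$ and a pattern $\gamma_k(s)=V_k(v_k(s))$.

In a *message-free* protocol, $v_k(s)=P_k s$. This is the architecture of [1], including its channels.

A protocol with *period* $T\ge1$, *latency* $D\ge1$ and finite message set $M$ requires that all agents observe $tick$. Right after tick number $jT$, for each $j\ge1$, every agent broadcasts an element of $M$ determined by its view. The view $v_k(s)$ is $P_k s$ with tick number $jT+D$ labelled by these $N$ messages. The *rate* is $N\log_2|M|/T$ bits per tick.

A protocol is *finite-state* if each agent's patterns and messages are state outputs of a complete finite automaton that reads its view.

Messages are read only at their deadline, so their actual delivery times before it do not matter.

The *closed behavior* $L$ of a protocol is the least language that contains $\epsilon$ and contains $s\sigma$ whenever $s\in L$ and $\sigma\in\mathrm{Per}(\delta(q_0,s),\gamma(s))$. Fix a regular specification $E$ and a regular prefix-closed language $A\subseteq L(\mathbf G)$ of required strings. We allow $A=\emptyset$.

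**Definition 2.** A protocol is a *solution* if

- (P1) $\gamma(s)$ is admissible at $\delta(q_0,s)$ for all $s\in L$;
- (P2) $A\subseteq L$ and $L\cap L_m(\mathbf G)\subseteq E$;
- (P3) every $s\in L$ has an extension $sw\in L\cap L_m(\mathbf G)$.

It is an *$R$-solution* if $w$ can always be chosen with $\tau(w)\le R$.

If all plant states are marked, every solution is a $0$-solution. If $E$ lets at most $R$ ticks pass without a visit to a marker state, every solution is an $R$-solution. A related time-bounded form of nonblocking is studied in [21].

The *localization problem* is to compute a finite-state solution. Such a solution gives local generators as follows.

- For $\beta\in\Sigma_{hib,k}$, copy the automaton of agent $k$ and mark all states. Add $\beta$-selfloops if $k$ does not observe $\beta$, and delete $\beta$ at the states that refuse it. This is $\mathbf{LOC}^C_\beta$.
- For $\alpha\in\Sigma_{for,k}$, do the same with $tick$, labelled or not, in place of $\beta$. Also add $\alpha$-selfloops if $k$ does not observe $\alpha$. This is $\mathbf{LOC}^P_\alpha$.

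Let $L(\mathbf{LOC})=L_m(\mathbf{LOC})$ consist of the strings that all these generators allow, with ticks labelled as in Definition 1.

**Lemma 1.** *(a) For a finite-state solution,*

$$L(\mathbf G)\cap L(\mathbf{LOC})=L,\qquad L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L\cap L_m(\mathbf G). \tag{2}$$

*After $s\in L$, the generator $\mathbf{LOC}^C_\beta$ allows an eligible $\beta$ iff $s\beta\in L$. If $s\alpha\in L$, then $\mathbf{LOC}^P_\alpha$ allows an eligible $tick$ iff $s.tick\in L$.*

*(b) Let $K\subseteq E\cap L_m(\mathbf G)$ be nonempty, controllable and $L_m(\mathbf G)$-closed, with $A\subseteq\overline K$, and let (1) hold. Then $\overline K$ is the closed behavior of a message-free solution. This is an $R$-solution if $K$ is marked by a generator with at most $R$ states.*

*Proof.* (a) Only the owner of $\beta$ can refuse $\beta$. If an eligible $tick$ is refused, admissibility provides a permitted forcible event, and the owner of each such event refuses $tick$. If nobody refuses $tick$, all preemptors allow it. This proves the claims about single generators, and (2) follows by induction on string length.

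(b)After observing $t$, let agent $k$ refuse each $\sigma\in\Sigma_{hib,k}\cup\{tick\}$ for which no $s$ satisfies $P_k s=t$ and $s\sigma\in\overline K$. By (1), after $s\in\overline K$ the agent refuses such an eligible $\sigma$ iff $s\sigma\notin\overline K$. Controllability now gives $L=\overline K$ and (P1). Closedness gives (P2) and (P3). A shortest extension into $K$ has fewer events than the generator has states. ∎

For message-free protocols, (a) is the conclusion of the theorems of [1], with $L$ as the controlled behavior. By (b), each behavior obtained in [1] belongs to a message-free $R$-solution for some $R$.

Finally, let $\mathbf Z$ be the reachable product of $\mathbf G$ with complete deterministic automata for $E$ and $A$. Its state set is $Z$, its initial state is $z_0$, and $z(s)=z_0\cdot s$ is the state reached by $s$. Let $Z_m$ consist of the states whose plant component is marked. We apply $\mathrm{Per}$ and admissibility to the plant component. Write $\mathrm{ok}(z,\gamma)$ if

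- $\gamma$ is admissible at $z$;
- the $E$-component of $z$ accepts whenever $z\in Z_m$;
- every event that leads from $z$ to a state with accepting $A$-component lies in $\mathrm{Per}(z,\gamma)$.

Since $A$ is prefix-closed,

$$\text{(P1) and (P2)}\iff \mathrm{ok}(z(s),\gamma(s))\ \text{ for all } s\in L. \tag{3}$$

## IV. Maximal Localization under Partial Observation

We first solve a centralized problem, in a form that will also serve in Section V.

### A. A Coordination Problem

A *coordination problem* consists of

- a finite generator with states $Z$, initial state $z_0$ and marker states $Z_m$;
- a set $\Delta\subseteq\Sigma$, each of whose transitions emits a specified *signal* from a finite set $C$;
- a finite set $\Theta$ of *prescriptions*;
- for each $z$ and $\theta$, a truth value $\mathrm{ok}(z,\theta)$ and a set $\mathrm{Per}(z,\theta)$ of permitted events, all defined at $z$.

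Let $c(s)$ be the sequence of signals along $s$. A *policy* $\varphi:C^*\to\Theta$ applies the prescription $\varphi(c(s))$ after $s$, and so generates a language $L(\varphi)$. It is *winning* if every $s\in L(\varphi)$ satisfies $\mathrm{ok}(z(s),\varphi(c(s)))$ and has an extension in $L(\varphi)$ that reaches $Z_m$.

**Lemma 2.** *It is decidable whether a winning policy exists. If so, one can compute a winning policy $\varphi$, given by an automaton with $2^{O(|Z|)}$ states, such that no winning policy $\varphi'$ has $L(\varphi)\subsetneq L(\varphi')$.*

We prove the lemma after drawing its first consequence.

### B. Main Result

**Theorem 1.** *Suppose that all agents observe the same set $\Sigma_o$. It is decidable whether a message-free solution exists. If so, one can compute a message-free solution whose local controllers and preemptors have $2^{O(|Z|)}$ states and satisfy (2), and whose closed behavior is maximal among those of all message-free solutions.*

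Here $tick$ may be unobservable and activity loops are allowed. If $\mathbf{SUP}$ is nonempty, Lemma 1(b) shows that the choice $A=L(\mathbf{SUP})$ gives a maximal solution containing it. With $A=\emptyset$, the algorithm succeeds whenever $E\cap L_m(\mathbf G)$ has a nonempty controllable, observable and $L_m(\mathbf G)$-closed sublanguage.

*Proof of Theorem 1.* Use the generator $\mathbf Z$ and $\Delta=\Sigma_o$. Let each observable event be its own signal, and let the prescriptions be the tuples of patterns. Policies are then exactly the message-free protocols, and by (3) the winning ones are the solutions. Apply Lemmas 2 and 1(a). ∎

*Proof of Lemma 2.* A *segment* is a $\Delta$-free string followed by one event of $\Delta$. A *boundary string* is a concatenation of zero or more segments. For $B\subseteq Z$ and $\theta\in\Theta$, define

- $\mathrm{Reach}(B,\theta)$, the states reachable from $B$ by permitted $\Delta$-free strings;
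- $\mathrm{Tr}(B,\theta)$, the permitted transitions leaving these states;
- $\mathrm{Next}(B,\theta,c)$, the targets of those transitions in $\mathrm{Tr}(B,\theta)$ that emit $c$.

*Step 1: a necessary condition.* Let $\mathcal W$ be a family of subsets of $Z$. Call $\theta$ *safe at $B$* for $\mathcal W$ if

(i) $\mathrm{ok}(y,\theta)$ holds for all $y\in\mathrm{Reach}(B,\theta)$;

(ii) from each such $y$, the prescription $\theta$ permits a segment, or a $\Delta$-free string to $Z_m$;

(iii) $\mathrm{Next}(B,\theta,c)\in\mathcal W$ for all $c$.

A *promise* at $B$ is a pair $(z,w)$ with $z\in B$ and $z\cdot w\in Z_m$. Write $w=w_1\cdots w_pw_{p+1}$, where $w_1,\dots,w_p$ are segments with signals $c_1,\dots,c_p$ and $w_{p+1}$ is $\Delta$-free. A *realization* of the promise is a sequence $\theta_1,\dots,\theta_{p+1}$ such that $\theta_i$ is safe at $B_i$ and permits $w_i$ from $z\cdot w_1\cdots w_{i-1}$. Here $B_1=B$ and $B_{i+1}=\mathrm{Next}(B_i,\theta_i,c_i)$.

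Call $\mathcal W$ *sustainable* if, for all $B\in\mathcal W$ and $z\in B$, some promise $(z,w)$ at $B$ has a realization. Safety is monotone in $\mathcal W$, so there is a largest sustainable family $\mathcal W^*$. It is computed by starting with all subsets and repeatedly deleting those that violate the condition. Each test is a reachability problem on the pairs $(B,z)$. Hence, for $z\in B\in\mathcal W^*$, we can fix a realizable promise $(z,w_{B,z})$ with at most $|Z|2^{|Z|}$ segments.

For a policy $\varphi$ and $t\in C^*$, let $B_\varphi(t)$ be the set of states reached by boundary strings $s\in L(\varphi)$ with $c(s)=t$. Then $B_\varphi(tc)=\mathrm{Next}(B_\varphi(t),\varphi(t),c)$.

If $\varphi$ is winning, then $\varphi(t)$ is safe at $B_\varphi(t)$ for the family of all these sets. The prescriptions that $\varphi$ applies along any extension to $Z_m$ form a realization. The family is therefore sustainable and contained in $\mathcal W^*$. In particular, $\{z_0\}\in\mathcal W^*$ is necessary. We assume this from now on, and safety refers to $\mathcal W^*$.

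*Step 2: the policy.* A memory state is a tuple $(B,O,z,w)$, where $z\in O\subseteq B\in\mathcal W^*$ and $(z,w)$ is a realizable promise at $B$. Initially $B=O=\{z_0\}$, $z=z_0$ and $w=w_{B,z_0}$. Among the prescriptions that begin a realization of $(z,w)$, the policy applies one, $\theta$, for which $\mathrm{Tr}(B,\theta)$ is maximal under inclusion.

Assign *exits* to the states of $O$. The exit of $z$ is the first segment of $w$, if there is one. The exit of any other $y\in O$ is a fixed segment that $\theta$ permits from $y$, if there is one. A state of $O$ with no exit can reach $Z_m$ under $\theta$ by a $\Delta$-free string.

On signal $c$, put $B'=\mathrm{Next}(B,\theta,c)$. If $B'=\emptyset$, this signal cannot occur, and the update is arbitrary. Otherwise let $O'$ be the set of targets of the exits that emit $c$.

- If $z$ has an exit that emits $c$, continue with the remainder of the promise. It is realizable at $B'$ by the choice of $\theta$.
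- Otherwise, first *refill* $O':=B'$ if $O'$ is empty. Then pick $z'\in O'$ and adopt the promise $(z',w_{B',z'})$.

Every stored string is a suffix of some $w_{B,z}$ that starts at a segment boundary. So this policy $\varphi$ has $2^{O(|Z|)}$ memory states. After a signal sequence $t$ that can occur, the stored set $B$ is $B_\varphi(t)$.

The policy keeps its promises. That is, if $s\in L(\varphi)$ is a boundary string, the promise stored after $c(s)$ is $(z,w)$, and $z(s)=z$, then $sw\in L(\varphi)$. This follows by induction on the number of segments of $w$.

*Step 3: $\varphi$ is winning.* Condition (i) gives $\mathrm{ok}$. Suppose that some $s\in L(\varphi)$ has no extension to $Z_m$. By (ii) we can extend $s$ to a boundary string and then by infinitely many segments. Whenever the current state lies in $O$, it has an exit, and we use that exit.

A step that continues the promise shortens it and does not increase $|O|$. Every other step decreases $|O|$ before a possible refill, because $z$ contributes nothing to $O'$. So refills occur infinitely often. But after a refill the current state lies in $O$, and following exits keeps it there. Then $O'$ is never empty again, a contradiction.

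*Step 4: maximality.* Suppose that $\varphi'$ is winning and $L(\varphi)\subsetneq L(\varphi')$. Choose $s\in L(\varphi)$ and $s\sigma\in L(\varphi')\setminus L(\varphi)$ with $t=c(s)$ as short as possible. Both languages then have the same boundary strings with signals $t$, so $B_{\varphi'}(t)=B_\varphi(t)=:B$. The inclusion of languages and the string $s\sigma$ give

$$\mathrm{Tr}(B,\varphi(t))\subsetneq\mathrm{Tr}(B,\varphi'(t)).$$

Let $(z,w)$ be the promise stored after $t$. Take a boundary string $s'\in L(\varphi)$ with $c(s')=t$ and $z(s')=z$. Then $s'w\in L(\varphi)\subseteq L(\varphi')$. By Step 1, $\varphi'(t)$ begins a realization of $(z,w)$ at $B$. This contradicts the choice of $\varphi(t)$. ∎

### C. Case Study: A Hidden Choice

Take activities $0,\dots,4$, with $0$ initial, only $3$ marked, and transitions

$$0\xrightarrow{u}1,\quad 0\xrightarrow{v}2,\quad 1\xrightarrow{a}3,\quad 2\xrightarrow{b}3,\quad 1\xrightarrow{b}4,\quad 2\xrightarrow{a}4.$$

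All four events are prohibitible with time bounds $(0,\infty)$. Only $u$ and $v$ are unobservable, and $E=\Sigma^*$.

The ambient language of [1] is here $L_m(\mathbf G)$. A relatively observable behavior that allows $a$ after $u$ must therefore contain a string with $a$ after $v$, which blocks. The same holds for $b$ with $u$ and $v$ exchanged, so $\mathbf{SUP}$ is empty. Yet always refusing $v$ and $b$ is a solution, so the algorithm of Theorem 1 succeeds.

## V. Localization with Communication Delay

In this section the sets $\Sigma_{o,k}$ are arbitrary, except that they contain $tick$, and $\mathbf G$ is activity-loop-free.

The obstacle to finite memory is that coordination may depend on an unbounded private past. Broadcasting that past is expensive. Instead, each agent will broadcast its *plan* for a fixed number of future ticks. The plans identify a set of states that contains the true one and from which control can be restarted. The agents can then forget the past.

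### A. Tables and Contracts

Fix $R\ge0$ and $D\ge1$, and put $\ell=\max(R,D)$.

A *table of depth $h$* is a tuple $F=(F_1,\dots,F_N)$. Its component $F_k$ assigns a pattern to each string over $\Sigma_{o,k}$ that has at most $h$ ticks and no tick-free factor of length $|Q|$. There are finitely many tables of each depth. Write $F(w)=(F_k(P_kw))_k$. Let $L(z,F)$ be the finite set of strings $w$ with $\tau(w)\le h$ that $\mathbf Z$ generates from $z$ under these patterns.

**Definition 3.** A table $F$ of depth $h$ is *good at $z$* if

(i) $\mathrm{ok}(z\cdot w,F(w))$ holds for all $w\in L(z,F)$;

(ii) every $w\in L(z,F)$ with $\tau(w)\le h-R$ has an extension $ww'\in L(z,F)$ with $\tau(w')\le R$ and $z\cdot ww'\in Z_m$.

Let $F$ have depth $h+T$, and let $w$ be a path of the plant that ends with its $T$th tick. The *residual* $F/w$ is the table of depth $h$ with components $t\mapsto F_k(P_k(w)\,t)$. Its $k$th component depends only on $F_k$ and $P_kw$.

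**Lemma 3.** *(a) If $F$ is good at $z$, so is its truncation to any smaller depth.*

*(b) If $F$ has depth $h+T$ and is good at $z$, and $w\in L(z,F)$ ends with its $T$th tick, then $F/w$ is good at $z\cdot w$.*

*(c) A message-free $R$-solution exists iff, for every depth, some table is good at $z_0$.*

*Proof.* (a) The extensions required at depth $h'$ contain at most $h'$ ticks in total, so they survive truncation.

(b) We have $w'\in L(z\cdot w,F/w)$ iff $ww'\in L(z,F)$. Also $(F/w)(w')=F(ww')$ and $\tau(ww')=T+\tau(w')$. Both conditions of Definition 3 therefore carry over.

(c) By (3), the restrictions of a message-free $R$-solution are good at $z_0$. Conversely, by (a), the tables good at $z_0$ form a forest under truncation, and its levels are finite. If every level is nonempty, König's lemma gives an infinite branch. The union of this branch is a message-free $R$-solution. ∎

**Definition 4.** A *contract* is a pair $(B,\pi)$, where $B\subseteq Z$ and $\pi$ is a table of depth $\ell$. For $h\ge\ell$, let $\mathcal C_h$ be the set of contracts for which some table of depth $h$ extends $\pi$ and is good at every state of $B$.

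The component $\pi$ will keep the agents' actions unchanged while messages are in transit.

Each $\mathcal C_h$ is computable by enumeration. There are finitely many contracts, and Lemma 3(a) gives $\mathcal C_\ell\supseteq\mathcal C_{\ell+1}\supseteq\cdots$. So there is an index $h^*\ge\ell$ such that

$$\mathcal C_h=\mathcal C_{h^*}\quad\text{for all } h\ge h^*. \tag{4}$$

The algorithm below does not need to know $h^*$.

### B. Main Result: Localization with Rare Messages

**Theorem 2.** *Let $\mathbf G$ be activity-loop-free, and let every agent observe $tick$. There is an algorithm that takes the problem data and integers $R\ge0$, $D\ge1$ and $T>\max(R,D)$, always halts, and either*

- *correctly reports that no message-free $R$-solution exists, even with infinite memory, or*
- *returns a finite-state $R$-solution with period $T$ and latency $D$, and hence local controllers and preemptors that satisfy (2).*

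*The messages have at most $b$ bits, where $b$ depends on the problem data, $R$ and $D$, but not on $T$. For all sufficiently large $T$, the second outcome occurs iff a message-free $R$-solution exists.*

Given a rational $\varepsilon>0$, run the algorithm for increasing $T$ until it reports failure or returns a solution of rate at most $\varepsilon$. This process halts because the rate is at most $Nb/T$. Thus every problem with a message-free $R$-solution has a computable finite-state $R$-solution of arbitrarily small rate.

If $\mathbf{NSUP}$ is a nonempty finite generator, take $A=L(\mathbf{NSUP})$ and let $R$ be at least its number of states. By Lemma 1(b), the algorithm then returns a behavior that contains it. The algorithm also succeeds on problems that have no such generator, as Section V-D shows.

*Proof of Theorem 2.*

*The algorithm.* Find the least $h\ge\ell$ such that

$$\mathcal C_h=\mathcal C_{h+T}. \tag{5}$$

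By (4), the search ends with $h\le h^*$. If $\mathcal C_h$ has no contract of the form $(\{z_0\},\pi)$, then no table of depth $h$ is good at $z_0$. In that case report failure, which is correct by Lemma 3(c).

Otherwise fix $(B_0,\pi_0)\in\mathcal C_h$ with $B_0=\{z_0\}$. For each $(B,\pi)\in\mathcal C_h$, use (5) to fix a table $F[B,\pi]$ of depth $h+T$ that extends $\pi$ and is good at every state of $B$.

*The protocol.* For $s\in L(\mathbf G)$, let $s_j$ be the prefix that ends with tick number $jT$, and let $s_0=\epsilon$. Write $s_j=s_{j-1}w_j$. Put $F^0=F[B_0,\pi_0]$, and for $j\ge1$ define

$$H^j=F^{j-1}/w_j,\qquad B_j=\{z\in Z: H^j\text{ is good at }z\},\qquad F^j=F[B_j,\pi_j],$$

where $\pi_j$ is the truncation of $H^j$ to depth $\ell$. The table $H^j$ itself shows that $(B_j,\pi_j)\in\mathcal C_h$, so $F^j$ is defined. By construction,

$$F^j\text{ and }H^j\text{ agree on strings with at most }\ell\text{ ticks.} \tag{6}$$

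Agent $k$ starts by applying $F^0_k$ to its observation. At tick $jT$ it computes $H^j_k$ from $F^{j-1}_k$ and $P_kw_j$, and broadcasts it. Until the messages are read, it applies $H^j_k$ to its observation since tick $jT$. At tick $jT+D$, which precedes tick $(j+1)T$, it learns all of $H^j$ and computes $F^j$. From then on it applies $F^j_k$, still to its observation since tick $jT$.

The agent stores one table component and its observation over at most $T$ ticks, so the protocol is finite-state. Each message is a component of a table of depth $h\le h^*$. This bounds the message length independently of $T$.

*Correctness.* We claim that

$$\gamma(s_jw)=F^j(w)\quad\text{whenever } s_jw\in L(\mathbf G)\text{ and }\tau(w)\le T+\ell. \tag{7}$$

For $\tau(w)<T$, this follows from the protocol, (6) and $D\le\ell$. Otherwise write $w=w_{j+1}w'$, where $\tau(w')\le\ell<T$. The case just treated and (6) give

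$$\gamma(s_jw)=F^{j+1}(w')=H^{j+1}(w')=F^j(w).$$

Next we show by induction that $z(s_j)\in B_j$ whenever $s_j\in L$. This holds for $j=0$. Let $s_{j+1}\in L$ and $z(s_j)\in B_j$. Then $F^j$ is good at $z(s_j)$, and (7) gives $w_{j+1}\in L(z(s_j),F^j)$. By Lemma 3(b), $H^{j+1}$ is good at $z(s_{j+1})$, as required.

Now let $s\in L$, and write $s=s_jw$ with $\tau(w)<T$. The table $F^j$ is good at $z(s_j)$, and $w\in L(z(s_j),F^j)$. Definition 3(i) and (7) give $\mathrm{ok}(z(s),\gamma(s))$. So (P1) and (P2) hold by (3).

Since $h\ge R$, we have $\tau(w)\le h+T-R$. Definition 3(ii) therefore gives $ww'\in L(z(s_j),F^j)$ with $\tau(w')\le R$ and $z(sw')\in Z_m$. As $\tau(ww')<T+\ell$, (7) shows that $sw'\in L$. The protocol is thus an $R$-solution.

*Large periods.* If $T\ge h^*$, then (4) and (5) give $\mathcal C_h=\mathcal C_{h^*}$. Success then means that tables of every depth are good at $z_0$. By Lemma 3(c), a message-free $R$-solution exists. The converse holds for every $T$, because failure reports are correct. ∎

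*Remark 1.* The proof gives no computable bound on $h^*$, and hence no a priori bound on $b$. The enumeration of tables is also very costly, and we make no efficiency claim. The rate is an average: each message must be delivered in full within $D$ ticks.

### C. Maximal Localization with a Message at Every Tick

**Theorem 3.** *Let $\mathbf G$ be activity-loop-free, let every agent observe $tick$, and fix $D\ge1$. It is decidable whether there is a solution with latency $D$, with any period, message set and memory. If so, one can compute a finite-state solution with period $1$ and latency $D$ whose closed behavior is maximal among those of all solutions with latency $D$.*

Message-free solutions are included in this comparison, by taking $|M|=1$. In particular, if $\mathbf{NSUP}$ is a nonempty finite generator, the choice $A=L(\mathbf{NSUP})$ gives a maximal behavior that contains it.

*Proof.* Call a tick-free string followed by $tick$ a *round*. Consider the protocols with period $1$ and latency $D$ in which every agent broadcasts its observation of the round just completed. Activity-loop-freeness makes the message set finite.

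These protocols can simulate every protocol with latency $D$. Indeed, by induction on $j$, the messages that the latter sends at tick $jT$ are functions of all agents' observations of the first $jT$ rounds. Those observations are delivered by tick $jT+D$.

Extend the state of $\mathbf Z$ to store the last $D$ completed rounds, or all of them if there are fewer, together with the current unfinished round. The resulting generator is finite. Put $\Delta=\{tick\}$. If $D$ completed rounds are stored, a tick emits the tuple of the $N$ projections of the oldest one, which is then discarded. Otherwise it emits a blank signal.

A prescription gives each agent $k$ a map from the $P_k$-projections of stored strings to patterns. There are finitely many prescriptions. Each determines a tuple of patterns at every extended state, and thereby $\mathrm{Per}$ and $\mathrm{ok}$.

The view of agent $k$ carries exactly the information in the pair formed by the signal sequence and the $P_k$-projection of the stored string. So the policies of this coordination problem produce the same pattern assignments as the protocols above. By (3), winning policies correspond to solutions. Apply Lemma 2. Each agent runs a copy of the resulting automaton on the signals and stores its own projection of the recent rounds, which takes finite memory. ∎

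### D. Case Study: Two Agents with Unit Delay

Let component $k\in\{1,2\}$ have activities $0,\dots,6$, with $0$ initial, only $6$ marked, and transitions

$$0\xrightarrow{\sigma_k}1\xrightarrow{a}3,\qquad 0\xrightarrow{a}2\xrightarrow{\sigma_k}3,\qquad 3\xrightarrow{r}0,$$

$$0\xrightarrow{g}4,\qquad 4\xrightarrow{y_k^0,\;y_k^1}5\xrightarrow{r}4,\qquad 4\xrightarrow{f}6.$$

The events $a,r,g,f$ are shared. The time bounds are $(1,\infty)$ for $r$ and $(0,\infty)$ for the other events. The prohibitible events are $y_k^0$ and $y_k^1$, owned by agent $k$, and $f$, owned by agent 1. No event is forcible.

The events $y_k^x$ are unobservable. Each $\sigma_k$ reaches the other agent through a channel of [1] with delay bound $1$. Both agents observe $a,r,g,f$ and $tick$ directly. Let $\mathbf G$ be the composition of the components and the two channels. It is activity-loop-free, since every activity cycle contains $r$.

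Before $g$, each pass through the first loop gives agent $k$ one bit, which records whether $\sigma_k$ preceded $a$. These bits form *input words* $u_1,u_2$ of equal length. After $g$, the superscripts of the events $y_k^x$ form *output words* $o_1,o_2$.

Let $E_1$ consist of the marked strings in which $o_1$ and $o_2$ are single bits that satisfy the following conditions.

- If $u_1=u_2$, then $o_1=o_2$.
- If $(u_1,u_2)=(0^i1^j0^{l+2},\,0^{i+1}1^{j+1}0^l)$ with $j\ge1$, then $o_1=o_2$.
- If $u_1=1^j0^l$ with $j\ge1$, then $o_1=1$ iff $j=1$.

Let $E_2$ consist of the marked strings in which $o_1=o_2$ holds iff $u_1=u_2$. Both languages are regular, because the words are produced in lockstep. For instance, the pairs in the second condition form the language $(0,0)^*(1,0)(1,1)^*(0,1)^2(0,0)^*$. We take $A=\emptyset$.

**Theorem 4.** *(a) For $E_1$, a message-free $2$-solution exists, but no finite-state message-free solution does.*

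*(b) For $E_2$, a message-free solution exists, but every finite-state solution has rate at least one bit per tick.*

By (a), no nonempty finite generator $\mathbf{NSUP}$ exists for $E_1$, since its localization would be a finite-state message-free solution. Theorem 2 solves this problem at any positive rate. By (b), the bound $R$ cannot be removed from Theorem 2, while Theorem 3 solves the problem for $E_2$.

*Proof.* Let $s(u_1,u_2)$ be the following string with inputs $u_1,u_2$. In each pass, $\sigma_1$, $\sigma_2$ and $a$ occur in an order that gives the required bits, followed by $\sigma_1'\sigma_2'\sigma_1''\sigma_2''\,tick\;r$. The string ends with $g$.

The observation of agent $k$ along this string depends only on $u_k$, and the final plant state does not depend on the inputs. The string contains no prohibitible event, and no eligible tick can be admissibly refused. So it belongs to the closed behavior of every solution.

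(a) Let each agent permit exactly one output. This output is $1$ if its input has the form $0^i1^{i+1}0^l$, and $0$ otherwise. Agent 1 permits $f$ only after this output pass. All three conditions hold. From any reachable string, one tick suffices to finish the input pass and one more to finish the output pass. This is a $2$-solution.

Now consider any message-free solution. Let $S_k(u)$ be the set of bits $x$ such that agent $k$ does not refuse $y_k^x$ after $s(u,u)\,tick^p$, for some $p\ge0$. These sets are nonempty by (P2) and (P3). Since outputs are unobservable, every pair in $S_1(u_1)\times S_2(u_2)$ occurs as the first outputs after $s(u_1,u_2)$. By (P2) and (P3), every such pair satisfies the three conditions.

The first condition makes $S_1(u)=S_2(u)$ a singleton, say $\{o(u)\}$. For $j>i$, the second gives $o(0^i1^j)=o(1^{j-i}0^{2i})$. By the third, this bit is $1$ iff $j=i+1$.

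Suppose that agent 1 has $i$ states. Pumping the passes with input bit $1$ gives $p\ge1$ such that the inputs $0^i1^{i+1}$ and $0^i1^{i+1+p}$ lead it to the same state. These inputs require different outputs, a contradiction.

(b) Let each agent permit only the outputs that replay its input, and let agent 1 permit $f$ only when the replay is complete. This is a message-free solution.

Suppose that a finite-state solution has rate $\rho<1$, with automata of $n_1$ and $n_2$ states. For $u\in\{0,1\}^m$, record all messages sent during $s(u,u)$ and the two final automaton states. The string has $m$ ticks, so there are at most $n_1n_22^{\rho m}$ records. For large $m$, two words $u\ne u'$ have the same record.

Consider $s(u,u')$. By induction over the broadcasts, agent 1 has the same views as in $s(u,u)$, agent 2 has the same views as in $s(u',u')$, and the messages are those of the common record. So $s(u,u)$ and $s(u,u')$ end with the same plant state, automaton states, tick count and messages in transit. They therefore have the same continuations in $L$.

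By (P3), one such continuation $w$ leads to a marker state. The strings $s(u,u)w$ and $s(u,u')w$ have the same outputs, but only the first has equal inputs. One of them lies outside $E_2$, which contradicts (P2). ∎

## VI. Conclusions

We have replaced the relative observability assumptions of timed supervisor localization by solvability. For a common observation set, maximal local controllers and preemptors are computable with no change of architecture.

Under communication delay, we assumed an activity-loop-free plant and an observed clock. Every problem with a message-free $R$-solution then has a computable finite-state solution with bounded extra messages that are arbitrarily rare. Ordinary nonblocking can require a positive rate, and one message per tick suffices for a maximal solution.

Two questions remain open. One is whether the message length in Theorem 2 has a computable bound independent of $T$. The other is whether its bursts can be replaced by single bits sent at long intervals.
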